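\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}

\title{Lifts without long chains of faces: beyond neighborliness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
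Saunderson showed that a sufficiently neighborly convex cone has no lift over a finite product of cones with short chains of faces. We ask whether the converse holds. We show that it fails by the largest possible margin. In every dimension $n\geq 3$ there is a cone, none of whose faces is even $2$-neighborly, such that every lift has a factor with a chain of length $n+1$. The dual of this cone is strictly convex. The gap is also unbounded among semialgebraic cones.

In the positive direction, we determine exactly how short the chains of faces can be in a cone that lies between two given cones. This characterizes the finite sums of cones with short chains. As a consequence, the cone of $n\times n$ completely positive matrices, which has no semidefinite lift for $n\geq 5$, is a sum of $n!$ cones whose chains are no longer than those of the $n\times n$ positive semidefinite cone. Both the chain length and the number of summands are optimal.
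\end{abstract}

\section{Introduction}

A linear optimization problem over a convex cone $C$ can be rewritten over another cone $K$ whenever $C$ has a \emph{$K$-lift}~\cite{GPT}, that is, whenever
\[ C=\pi(K\cap L) \]
for a linear map $\pi$ and a linear subspace $L$. Of particular interest are lifts in which $K=K_1\times\cdots\times K_m$ and each factor is simple.

Fawzi~\cite{Faw} proved that the cone $\cS_+^3$ of $3\times3$ positive semidefinite matrices has no lift over second-order cones. Averkov~\cite{Ave} turned the underlying neighborliness property into a general lower bound on the block size of semidefinite lifts. Saunderson~\cite{Sau} then showed that the same bound applies to arbitrary closed convex factors, once block size is replaced by the length of the longest chain of faces.

That last theorem invites a question that does not arise for semidefinite lifts. Its hypothesis and its restriction on the factors both concern only faces, and the algebraic obstructions of~\cite{Sch18,BKT} say nothing about general factors. It is therefore reasonable to ask:
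\begin{quote}
\emph{Is neighborliness the only obstruction to a lift with short chains of faces?}
\end{quote}
We answer this in the negative, using a new obstruction. We also give a general method for constructing such lifts. It shows that the neighborliness bound is nevertheless exact for the completely positive cone.

\subsection{Chain degree and our main results}

\subsubsection{Chain degree and neighborliness}
For a closed convex cone $K$, let $\ell(K)$ be the largest number of members of a strictly increasing chain of nonempty faces. Then $\ell(K)\leq\dim(K)+1$, linear subspaces have $\ell=1$, and $\ell(\cS_+^k)=k+1$. As in~\cite{Sau}, a pointed cone is \emph{smooth} if its nonzero proper faces are rays, so that $\ell(K)\leq3$.

\begin{definition}
The \emph{chain degree} $\kappa(C)$ of a convex cone $C$ is the least $k\geq0$ such that $C$ has a $K_1\times\cdots\times K_m$-lift for some $m$ and some closed convex cones $K_i$ with $\ell(K_i)\leq k+1$.
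\end{definition}
We do not require $C$ to be closed, and put $\kappa(C)=\infty$ if it has no lift. If $C$ is closed then $\kappa(C)\leq\ell(C)-1\leq\dim(C)$.

A proper cone $C$ is \emph{$k$-neighborly with respect to} a set $V$ of its extreme rays if, for each $k$-element subset $W\subseteq V$, some functional in $C^*$ vanishes on $W$ and on no other member of $V$.

\begin{theorem}[{\cite[Theorem 1.4]{Sau}}]\label{thm:sau}
If a proper cone $C$ is $k$-neighborly with respect to arbitrarily large sets of extreme rays, then $\kappa(C)\geq k+1$.
\end{theorem}

\subsubsection{Failure of the converse}
Call a pointed closed convex cone \emph{laminar} if any two of its faces are nested or meet only at the origin. No face of a laminar cone is $2$-neighborly with respect to three rays, since the faces exposing $\{v_1,v_2\}$ and $\{v_1,v_3\}$ would have to be nested. Applied to such a cone and all of its faces, Theorem~\ref{thm:sau} gives nothing beyond $\kappa\geq2$.

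\begin{theorem}\label{thm:fail}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\geq3$ there is a laminar proper cone $C\subseteq\RR^n$ such that $\kappa(C)=n$ and $C^*$ is smooth.
\item[(b)] For every $k\geq1$ there is a laminar semialgebraic proper cone $C$ with $\kappa(C)=k$.
\end{enumerate}
\end{theorem}

The value in (a) is the largest possible in dimension $n$. It cannot be recovered from neighborliness of sections or projections either. Indeed, by Radon's theorem the hypothesis of Theorem~\ref{thm:sau} forces $\dim(C)\geq2k+1$, so that theorem never gives more than $(n+1)/2$ in dimension $n$.

Part (a) also shows that duality can change the chain degree from $2$ to $n$, whereas the optimal block size of semidefinite lifts is invariant under duality~\cite{Ave}. The cones in (a) are not semialgebraic. For $n=3$ they cannot be, because closed convex semialgebraic sets in the plane have second-order cone lifts~\cite{Sch21}.

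\subsubsection{Interpolation}
Our constructions rest on an exact solution of the following problem: given $P\subseteq Q$, minimize $\ell(K)$ subject to $P\subseteq K\subseteq Q$.

\begin{definition}
Let $P\subseteq Q$ be closed convex cones. A face $F$ of $Q$ is \emph{active} if $P$ meets $\relint(F)$ and $\dim(P\cap F)\geq2$. Let $\lambda(P,Q)$ be the largest length of a chain of active faces.
\end{definition}
Equivalently, $\lambda(P,Q)$ is the largest length of a chain of sets $P\cap F$ of dimension at least two, where $F$ ranges over all faces of $Q$. To see this, replace $F$ by the smallest face containing $P\cap F$.

\begin{theorem}\label{thm:interp}
Let $\{0\}\neq P\subseteq Q$ be closed convex cones, with $Q$ pointed. There is a closed convex cone $K$ with $P\subseteq K\subseteq Q$ such that
\begin{enumerate}
\item[(i)] every point of $K\setminus P$ lies in the relative interior of an active face;
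\item[(ii)] the faces of $K$ of dimension at least two are exactly the sets $K\cap F$ with $F$ active.
\end{enumerate}
This cone has $\ell(K)=\lambda(P,Q)+2$, which is the minimum over all closed convex cones between $P$ and $Q$. If $P$ and $Q$ are semialgebraic, then $K$ can be chosen semialgebraic.
\end{theorem}

The closest earlier result we know is due to Louren\c{c}o, Roshchina, and Saunderson~\cite[Section 3.2]{LRS}. They place a convex set with controlled faces between two nested convex sets that share at most one proper exposed face. Theorem~\ref{thm:interp} allows $P$ to touch the boundary of $Q$ in any way, including along continuous families of faces and along faces that are not exposed.

\subsection{Notation}
Faces are nonempty unless stated otherwise. A cone is \emph{proper} if it is closed, convex, pointed, and full-dimensional. We regard a pointed closed convex cone as proper in its span. We write $\ext(C)$ for the unit generators of the extreme rays of $C$, and $F_Q(x)$ for the smallest face of $Q$ containing $x$. Norms and distances are Euclidean.

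\subsection{Outline}
Section~\ref{sec:con} derives consequences of Theorem~\ref{thm:interp} and compares completely positive cones with moment cones. Section~\ref{sec:pre} collects elementary tools. Theorems~\ref{thm:interp} and~\ref{thm:fail} are proved in Sections~\ref{sec:interp} and~\ref{sec:fail}. Section~\ref{sec:disc} lists what remains open.

\section{Consequences of the main results}\label{sec:con}

\subsection{Sums of cones with short chains of faces}
A decomposition $C=K_1+\cdots+K_m$ is a $K_1\times\cdots\times K_m$-lift. For lifts of this kind there is a complete criterion.

\begin{corollary}\label{cor:sum}
Let $C$ be a proper cone and let $k,m\geq1$. The following are equivalent.
\begin{enumerate}
\item $C$ is a sum of $m$ closed convex cones $K_i$ with $\ell(K_i)\leq k+1$.
\item The set $\ext(C)$ is covered by compact sets $X_1,\ldots,X_m$ of unit vectors in $C$, none of which admits faces $F_1,\ldots,F_k$ of $C$ with
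\[ X_i\cap F_1\subsetneq\cdots\subsetneq X_i\cap F_k\quad\text{and}\quad|X_i\cap F_1|\geq2. \]
\end{enumerate}
If $C$ and the $X_i$ are semialgebraic, then the $K_i$ can be chosen semialgebraic.
\end{corollary}
\begin{proof}
The cone $P_i=\cone(X_i)$ is closed, and $P_i\cap F=\cone(X_i\cap F)$ for every face $F$ of $C$. So the condition on $X_i$ says that $\lambda(P_i,C)\leq k-1$.

Given 2, Theorem~\ref{thm:interp} provides $P_i\subseteq K_i\subseteq C$ with $\ell(K_i)\leq k+1$, where we take $K_i=\{0\}$ if $X_i$ is empty. The sum of the $K_i$ contains all extreme rays of $C$, and hence equals $C$.

Given 1, let $X_i$ be the set of unit vectors in $K_i$. Each extreme ray of $C$ lies in one of the summands. Moreover $\lambda(K_i,C)+2\leq\ell(K_i)$ for each nonzero summand, by Theorem~\ref{thm:interp}.
\end{proof}

For example, the extreme rays of the exponential cone form a closed arc, and its only two-dimensional face joins the endpoints. Cutting the arc in half shows that this cone is the sum of two smooth cones.

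\subsection{Completely positive cones}
For a proper polyhedral cone $\Pi\subseteq\RR^n$ let $\CP(\Pi)=\cone\{xx^T:x\in\Pi\}$. These are the cones that arise in convexifying quadratic programs over polytopes.

The completely positive cone $\CP_n=\CP(\RR_+^n)$ has $\ell(\CP_n)=\binom{n+1}{2}+1$, the largest value its dimension allows~\cite{Nis}. It has no semidefinite lift for $n\geq5$, by~\cite{BKT} and duality. Even so, its chain degree equals that of $\cS_+^n$.

\begin{theorem}\label{thm:cp}
Let $n\geq2$. Then $\kappa(\CP(\Pi))=n$ for every proper polyhedral cone $\Pi\subseteq\RR^n$. Moreover, $\CP_n$ is a sum of $n!$ closed convex semialgebraic cones with $\ell\leq n+1$, and is not a sum of fewer closed convex cones with $\ell\leq n+1$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Choose a vector in the relative interior of each nonzero face of $\Pi$. For each complete flag of faces, the chosen vectors generate a simplicial cone, which we call a chamber. The chambers cover $\Pi$, and there are $n!$ of them when $\Pi=\RR^n_+$. Each nonzero point of a chamber is in the relative interior of a member of its flag.

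Fix a chamber $X$ and a face $F$ of $\CP(\Pi)$. Put $Z=\{x\in X:xx^T\in F\}$ and $U=\spn(Z)$. We claim that
\begin{equation}\label{eq:linear}
Z=X\cap U.
\end{equation}
We may assume that $r=\dim U\geq1$. Let $G$ be the largest member of the flag whose relative interior contains some $z\in Z$. Then $Z\subseteq G$, so $U\subseteq\spn(G)$. Choose a basis $x_1,\ldots,x_r\in Z$ of $U$ and let $A=\sum_jx_jx_j^T\in F$.

Given $x\in X\cap U$, for small $\epsilon>0$ we can write $A-\epsilon xx^T=\sum_{j=1}^rw_jw_j^T$ with $w_j\in U$. For small $s>0$ all the vectors $z\pm sw_j$ lie in $G$, and
\[ r\,zz^T+s^2A=\epsilon s^2xx^T+\frac12\sum_{j=1}^r\left[(z+sw_j)(z+sw_j)^T+(z-sw_j)(z-sw_j)^T\right]. \]
The left side is in $F$ and every term on the right is in $\CP(\Pi)$. Hence $xx^T\in F$, which proves~\eqref{eq:linear}.

By~\eqref{eq:linear}, a strictly increasing chain of sets $Z$, each containing at least two rays, gives a strictly increasing chain of subspaces of dimensions between $2$ and $n$. It has at most $n-1$ members. So Corollary~\ref{cor:sum} applies, with $k=n$, to the sets $\{xx^T:x\in X,\ \|x\|=1\}$.

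\emph{Lower bound.} Let $b_1,\ldots,b_n\in\Pi$ be a basis and put $v_t=\sum_jt^jb_j$ for $t=1,2,\ldots$. Any $n$ of these vectors are independent. If $c\neq0$ is orthogonal to $n-1$ of them, then $cc^T$ vanishes on exactly the corresponding matrices $v_tv_t^T$. Theorem~\ref{thm:sau} gives $\kappa(\CP(\Pi))\geq n$.

\emph{Number of summands.} Suppose that $\CP_n=K_1+\cdots+K_m$ with $\ell(K_i)\leq n+1$. The closed sets $Y_i=\{x\in\RR_+^n:xx^T\in K_i\}$ cover $\RR_+^n$, since each $xx^T$ is extreme.

Fix sets $S_1\subset\cdots\subset S_n=\{1,\ldots,n\}$ with $|S_j|=j$. Every $x\geq0$ with support $S_j$ lies in some $Y_i$ that contains vectors with each of the supports $S_j,\ldots,S_n$. This is clear for $j=n$. For $j<n$ it follows by downward induction: approximate $x$ by vectors with support $S_{j+1}$, and pass to a subsequence with a common index $i$. Taking $j=1$, we can assign to the flag $(S_j)$ a set $Y_i$ containing vectors $x_j$ with support $S_j$ for all $j$.

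Suppose that a different flag $(S_j')$, with vectors $x_j'$, is assigned the same $Y_i$. Let $j$ be the largest index with $S_j\neq S_j'$. The matrices
\[ 0,\quad x_1x_1^T,\ \ldots,\ x_jx_j^T,\quad x_jx_j^T+x_j'(x_j')^T,\quad x_{j+1}x_{j+1}^T,\ \ldots,\ x_nx_n^T \]
lie in $K_i$ and have strictly increasing supports. All matrices in $K_i$ are entrywise nonnegative, so requiring given entries to vanish defines a face. Thus $\ell(K_i)\geq n+2$, a contradiction. Therefore $m\geq n!$.
\end{proof}

\subsection{Comparison with moment cones}
Theorem~\ref{thm:cp} is special to degree two. Let $M_{n,2d}$ be the dual of the cone of nonnegative polynomials of degree at most $2d$ on $\RR^n$. Its dimension is $\binom{n+2d}{2d}$. The bound obtained from~\cite[Proposition 2.1]{Sau} is $\kappa(M_{n,2d})\geq\binom{n+d}{d}$. For fixed $d$ this is of the order of the square root of the dimension, as it is for $\CP_n$. Here, however, it is far from the truth.

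To show this we apply Theorem~\ref{thm:sau} to a face. The use of zero sets of sums of squares on which almost all monomials stay independent comes from work of di Dio and Kummer on Carath\'eodory numbers~\cite{dDK}.

\begin{proposition}\label{prop:moment}
For $n,d\geq2$ we have $\kappa(M_{n,2d})\geq\frac12\sum_{j=0}^{2d}\binom{n-1}{j}$. Hence, for fixed $d\geq2$ and $n\to\infty$,
\[ \left(\tfrac12-o(1)\right)\dim M_{n,2d}\leq\kappa(M_{n,2d})\leq\dim M_{n,2d}. \]
\end{proposition}
\begin{proof}
Regard $M_{n,2d}$ as the cone generated by point evaluations on forms of degree $2d$ in $x_0,\ldots,x_n$. The form $\|x\|^{2d-4}\sum_{j=1}^{n-1}(x_0x_{j+1}-x_j^2)^2$ exposes the face $F$ generated by the evaluations at $(0,\ldots,0,1)$ and at
\[ \gamma(t)=(1,t,t^2,t^4,\ldots,t^{2^{n-1}}),\qquad t\in\RR. \]
Consider the $h=\sum_{j\leq2d}\binom{n-1}{j}$ monomials $x_0^{2d-|S|}\prod_{j\in S}x_j$, where $S\subseteq\{2,\ldots,n\}$ and $|S|\leq2d$. They vanish at $(0,\ldots,0,1)$ and restrict on $\gamma$ to distinct even powers of $t$.

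Let $k=\lfloor(h-1)/2\rfloor$. Given $k$ distinct positive numbers, some nonzero combination of $2k+1$ of these powers vanishes to second order at each of them. By Descartes' rule of signs these zeros are exactly double and there are no other positive zeros. Up to sign, the combination is therefore nonnegative on $\RR$. Thus $F$ is $k$-neighborly with respect to the evaluations at $\gamma(1),\gamma(2),\ldots$. Since passing to a face cannot increase $\kappa$ (see Section~\ref{sec:lifts}), we get $\kappa(M_{n,2d})\geq k+1\geq h/2$.
\end{proof}

\section{Technical preliminaries}\label{sec:pre}

\subsection{Faces and strict convexity}
We use the following facts about a closed convex set $Q$; see~\cite[Section 18]{Roc}.
\begin{itemize}
\item $F_Q(x)$ is the unique face having $x$ in its relative interior.
\item If $H\subseteq Q$ is convex and $x\in\relint(H)$, then $H\subseteq F_Q(x)$.
\item If $x$ is a convex combination of $x_1,\ldots,x_s\in Q$ with positive weights, then $F_Q(x)$ is the smallest face containing all the $x_i$. In particular $\conv(A)\cap F=\conv(A\cap F)$ for $A\subseteq Q$ and every face $F$.
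\end{itemize}

\begin{lemma}\label{lem:strict}
Let $\phi,\delta,\tau$ be continuous functions on a compact convex set, with $\phi\geq0$ convex, $\delta\geq0$ concave, and $\tau>0$ strictly concave. Then the set $\{\phi^2\leq\delta\tau\}$ is compact and convex. If $x$ is the midpoint of two distinct points of this set and $\delta(x)>0$, then $\phi(x)^2<\delta(x)\tau(x)$.
\end{lemma}
\begin{proof}
If $a\neq b$ belong to the set and $x=(a+b)/2$, the Cauchy--Schwarz inequality gives
\[ \phi(x)^2\leq\left(\frac{\sqrt{\delta(a)\tau(a)}+\sqrt{\delta(b)\tau(b)}}{2}\right)^2\leq\delta(x)\,\frac{\tau(a)+\tau(b)}{2}. \]
The last factor is strictly smaller than $\tau(x)$. A closed set containing the midpoints of all its pairs of points is convex.
\end{proof}

\subsection{Operations on lifts}\label{sec:lifts}
Taking a preimage under a linear map $T$ does not increase $\kappa$. Indeed, $T^{-1}(\pi(K\cap L))$ is a projection of $\{(z,w):z\in K\cap L,\ \pi z=Tw\}$, and the new factor containing $w$ is a linear space. The same then holds for passing to a face $F$ of $C$, since $F=C\cap\spn(F)$. Note also that $\kappa(C)=0$ only if $C$ is a subspace.

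Call a lift \emph{reduced} if each $K_i$ is full-dimensional in its ambient space $E_i$ and $L$ meets the interior of $K=K_1\times\cdots\times K_m$.

\begin{lemma}\label{lem:reduced}
Every lift of $C$ can be replaced by a reduced lift without increasing any $\ell(K_i)$. If $C$ is pointed, then the $K_i$ can be taken pointed as well.
\end{lemma}
\begin{proof}
If $C$ is pointed, then $\pi$ vanishes on $L\cap N$, where $N=K\cap(-K)$. We may then replace $K$ and $L$ by their images modulo $N$. This makes the factors pointed, keeps them closed, and preserves their face lattices.

Next, as in~\cite[Lemma 3.4]{Sau}, replace $K$ by its smallest face containing $K\cap L$. This is a product of faces of the $K_i$, and $L$ meets its relative interior. Finally, restrict to the spans of the factors.
\end{proof}

\section{Proof of Theorem~\ref{thm:interp}}\label{sec:interp}

Intersect $P$ and $Q$ with an affine hyperplane that cuts out a compact base of $Q$. Until the last step, we use $P\subseteq Q\subseteq\RR^n$ for the resulting compact convex sets, and write $F(x)$ for $F_Q(x)$. A face $F$ is now active if $P\cap F$ has more than one point and meets $\relint(F)$.

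We enlarge $P$ inside each active face, in order of increasing dimension. There may be uncountably many active faces, and the difficulty is to stop the enlargements from accumulating in faces where they are not wanted. The weight $\rho$ below takes care of this.

\paragraph{The construction.}
Fix $R$ such that $\tau(x)=R-\|x\|^2$ is positive on $Q$. For an active face $F$ and $x\in F$, let $\delta_F(x)$ be the distance from $x$ to the relative boundary of $F$. This function is concave on $F$. Put
\[ \rho(F)=\diam(P\cap F)\cdot\max_{p\in P\cap F}\delta_F(p)>0. \]
Start with $P_0=P$. Given the compact convex set $P_{r-1}$, define for each active face $F$ of dimension $r$
\begin{equation}\label{eq:KF}
K_F=\{x\in F:\dist(x,P_{r-1}\cap F)^2\leq\rho(F)\,\delta_F(x)\,\tau(x)\}.
\end{equation}
By Lemma~\ref{lem:strict}, $K_F$ is compact and convex. It contains $P_{r-1}\cap F$, and
\begin{equation}\label{eq:inside}
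K_F\setminus P_{r-1}\subseteq\relint(F).
\end{equation}
Let $A_r$ be the union of $P_{r-1}$ and all these sets $K_F$, and let $P_r=\conv(\overline{A_r})$. Finally put $K=P_n$.

\paragraph{Step 1.} \emph{If $x\in\overline{A_r}\setminus A_r$, then $F(x)$ is active and has dimension greater than $r$.}

Choose $x_j\in K_{F_j}$ with $x_j\to x$, where the $F_j$ are active of dimension $r$. Let $w_j\in P_{r-1}\cap F_j$ be nearest to $x_j$, and let $p_j\in P\cap F_j$ maximize $\delta_{F_j}$. After passing to a subsequence,
\[ w_j\to w,\quad p_j\to p,\quad\delta_{F_j}(x_j)\to\alpha,\quad\delta_{F_j}(p_j)\to\beta,\quad\diam(P\cap F_j)\to\eta. \]
We may also assume that the $F_j$ converge in the Hausdorff metric to a convex set $H\subseteq Q$, and that their affine hulls converge to an $r$-dimensional affine space $W\supseteq H$. Taking limits in~\eqref{eq:KF} gives
\[ \|x-w\|^2\leq\eta\beta\alpha\,\tau(x). \]
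Since $w\in P_{r-1}$ and $x\notin P_{r-1}$, the numbers $\alpha,\beta,\eta$ are positive.

The set $H$ contains the balls in $W$ of radius $\alpha$ about $x$ and of radius $\beta$ about $p$. So $x,p\in\relint(H)$, and the face $G=F(x)=F(p)$ contains $H$. As $p\in P$ and $\diam(P\cap G)\geq\eta$, this face is active.

Suppose that $\dim G=r$. Then $W$ is the affine hull of $G$, so $\delta_G(x)\geq\alpha$ and $\rho(G)\geq\eta\beta$. Since $w\in P_{r-1}\cap G$, it follows that $x\in K_G\subseteq A_r$, contrary to assumption.

\paragraph{Step 2.} \emph{If $F$ is active, then $K\cap F=K_F$.}

Let $G$ be a face with $\dim G\leq r$. By Step 1, $\overline{A_r}\cap G=A_r\cap G$. By~\eqref{eq:inside}, this set is $K_G$ if $G$ is active of dimension $r$, and is $P_{r-1}\cap G$ otherwise. In both cases it is convex, so it equals $P_r\cap G$. Thus the intersection with $F$ becomes $K_F$ at stage $\dim F$ and does not change afterwards.

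\paragraph{Step 3.} \emph{If $x\in P_r\setminus P$, then $F(x)$ is active.}

We use induction on $r$, the case $r=0$ being vacuous. The statement holds for points of $\overline{A_r}\setminus P$ by the induction hypothesis, \eqref{eq:inside}, and Step 1.

In general, write $x=\sum_i\mu_ix_i$ as a convex combination of points of $\overline{A_r}$ with positive weights. For each $i$ there is $p_i\in P$ with $F(p_i)=F(x_i)$. Then $F(x)=F(\sum_i\mu_ip_i)$, so $P$ meets the relative interior of $F(x)$. Some $x_i$ is outside $P$. So $F(x)$ contains an active face, and hence more than one point of $P$. This proves (i).

\paragraph{Step 4.} \emph{Every face $G$ of $K$ with more than one point equals $K_F$ for an active face $F$.}

Choose $x\in\relint(G)$, outside $P$ if possible, and let $F=F(x)\supseteq G$. If $x\notin P$, then $F$ is active by Step 3. Otherwise $\relint(G)\subseteq P$, and $F$ is active by definition.

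By Step 2, $G$ is a face of $K_F$. The point $x$ is the midpoint of two distinct points of $G$, and $\delta_F(x)>0$. By Lemma~\ref{lem:strict}, the inequality in~\eqref{eq:KF} is strict at $x$. Therefore $x\in\relint(K_F)$ and $G=K_F$. Conversely, $K\cap F$ is a face of $K$ with more than one point whenever $F$ is active. This proves (ii).

\paragraph{Step 5.} We return to cones and count. Since $P$ meets the relative interior of every active face, the map $F\mapsto K\cap F$ is an order isomorphism from the active faces onto the faces of $K$ of dimension at least two. A longest chain in $K$ also contains $\{0\}$ and one extreme ray. Hence $\ell(K)=\lambda(P,Q)+2$.

If $K'$ is any closed convex cone between $P$ and $Q$, a chain of active faces cuts out a strictly increasing chain of faces of $K'$ of dimension at least two. Adding an extreme ray and $\{0\}$ gives $\ell(K')\geq\lambda(P,Q)+2$.

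Finally, suppose that $P$ and $Q$ are semialgebraic. We have $y\in F(x)$ exactly when $y\in Q$ and $x+\epsilon(x-y)\in Q$ for some $\epsilon>0$. So the faces form a semialgebraic family. Their dimensions, the quantities in~\eqref{eq:KF}, closures, and convex hulls (by Carath\'eodory's theorem) are all given by first-order formulas. By the Tarski--Seidenberg theorem each $P_r$ is semialgebraic. \qed

\section{A new obstruction and the proof of Theorem~\ref{thm:fail}}\label{sec:fail}

\subsection{Shortening all chains at once}
Facial reduction~\cite{BW} uses a valid inequality to replace $K$ by a proper face. In a product, this shortens chains only in the factors that take part in certifying the inequality. Our observation is that the other factors can be discarded, provided we retain only the inequalities certified by the same set of factors. Coloring certificates by their behavior on the factors is also the starting point of~\cite{Faw,Ave}. Here a density argument takes the place of Ramsey's theorem.

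\begin{lemma}\label{lem:drop}
Let $C=\pi(K\cap L)$ be a reduced lift, with $K=K_1\times\cdots\times K_m$. Let $U$ be a nonempty topological space, $\Delta\subseteq U$ a dense subset, and $y:U\to C^*$ a continuous map. Then there are a nonempty open set $U'\subseteq U$, a point $u_0\in\Delta\cap U'$, and a product $K'=K_1'\times\cdots\times K_m'$ such that
\begin{enumerate}
\item[(i)] each $K_i'$ is either a proper face of $K_i$ or the whole space $E_i$;
\item[(ii)] every $z\in K\cap L$ with $\ip{y(u_0)}{\pi z}=0$ belongs to $K'$;
\item[(iii)] every $x\in C':=\pi(K'\cap L)$ satisfies $\ip{y(u_0)}{x}=0$ and $\ip{y(u)}{x}\geq0$ for all $u\in U'$.
\end{enumerate}
In particular $C'\supseteq C\cap y(u_0)^\perp$. If $k\geq1$ and all $\ell(K_i)\leq k+1$, then $\kappa(C')\leq k-1$.
\end{lemma}
\begin{proof}
Since the lift is reduced, $(K\cap L)^*=K^*+L^\perp$ by~\cite[Corollary 16.4.2]{Roc}. So for each $u\in\Delta$ there are $a_i(u)\in K_i^*$ with
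\begin{equation}\label{eq:cert}
\ip{y(u)}{\pi z}=\sum_{i=1}^m\ip{a_i(u)}{z_i}\quad\text{for all }z\in L.
\end{equation}
Partition $\Delta$ into the finitely many classes $\Delta_I=\{u:a_i(u)\neq0\iff i\in I\}$. They cannot all be nowhere dense, so some $\Delta_I$ is dense in a nonempty open set $U'$. Choose $u_0\in\Delta_I\cap U'$ and put
\[ K_i'=K_i\cap a_i(u_0)^\perp\quad(i\in I),\qquad K_i'=E_i\quad(i\notin I). \]
Statement (i) holds because each $K_i$ is full-dimensional. Statement (ii) holds because the terms in~\eqref{eq:cert} are nonnegative on $K$. For $u\in\Delta_I$ they are also nonnegative on $K'$, and for $u=u_0$ they vanish on $K'$. Continuity of $y$ now gives (iii). Finally, (i) implies $\ell(K_i')\leq k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}(a)}
We construct convex bodies $D_n\subseteq\RR^n$ such that $D_n$ has facets similar to $D_{n-1}$ in a dense set of directions. Minkowski sums with balls were used to prescribe facial structure in~\cite{RSY}.

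\paragraph{The bodies.}
Let $D_1$ be a segment. For $n\geq2$, let $D$ be a scaled copy of $D_{n-1}$ inside the open unit ball of $\RR^{n-1}$, and put
\[ H=\{w=(x,z)\in\RR^{n-1}\times\RR:\ \|w\|\leq1,\ z\geq0,\ \dist(x,D)^2\leq z(2-\|w\|^2)\}. \]
This set is compact and convex by Lemma~\ref{lem:strict}. Its face with outer normal $-e_n$ is $D\times\{0\}$.

Every other unit vector $u$ exposes a single point of $H$. Indeed, for $x\in D$ and a unit vector $v\in\RR^{n-1}$, we have $(x+sv,s^2)\in H$ for small $s>0$. Hence no point of $D\times\{0\}$ maximizes $\ip{u}{\cdot}$ on $H$. By Lemma~\ref{lem:strict}, the midpoint of two distinct points of $H$ with $z>0$ is an interior point, so the maximizer is unique.

Let $\Delta=\{u_1,u_2,\ldots\}$ be a dense sequence of distinct unit vectors in $\RR^n$. Choose orthogonal maps $R_j$ with $R_j(-e_n)=u_j$. With $B$ the closed unit ball, define
\[ D_n=B+\sum_{j\geq1}2^{-j}R_jH,\qquad C_n=\cone(D_n\times\{1\})\subseteq\RR^{n+1}. \]
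The face of a sum in a given direction is the sum of the corresponding faces. So the face of $D_n$ with outer unit normal $u$ is similar to $D_{n-1}$ if $u\in\Delta$, and is a point otherwise.

Because of the summand $B$, each boundary point of $D_n$ has just one outer unit normal. Hence the nonzero proper exposed faces of $C_n^*$ are rays, and $C_n^*$ is smooth. It also follows that distinct proper exposed faces of $D_n$ are disjoint. Every proper face lies in one of them, so $C_n$ is laminar by induction. It remains to prove that $\kappa(C_n)\geq n+1$ for $n\geq2$.

\paragraph{Nearby inequalities determine a facet.}
Let $h$ be the support function of $D_n$, and put $y(u)=(-u,h(u))\in C_n^*$. Suppose that Lemma~\ref{lem:drop} is applied to this map, on a nonempty open subset $U$ of the sphere, with the dense set $\Delta\cap U$. We claim that
\begin{equation}\label{eq:facet}
C'=C_n\cap y(u_0)^\perp,
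\end{equation}
a cone that is linearly isomorphic to $C_{n-1}$.

Let $(x,\mu)\in C'$. By (iii) and homogeneity, the function $g(u)=\mu h(u)-\ip{u}{x}$ on $\RR^n$ has a local minimum, of value zero, at $u_0$. If $\mu<0$, then $g$ is concave and so vanishes near $u_0$. This would make $h$ linear near $u_0$, although $u_0$ exposes more than one point. Thus $\mu\geq0$ and $g$ is convex, so $g\geq0$ everywhere. This means that $(x,\mu)\in C_n$, proving~\eqref{eq:facet}.

Applying this to an optimal reduced lift gives $\kappa(C_n)\geq\kappa(C_{n-1})+1$. It is therefore enough to show that $\kappa(C_2)\geq3$. This needs a further argument, because $\kappa(C_1)=1$.

\paragraph{The planar case.}
Suppose that $C_2=\pi(K\cap L)$ is a reduced lift whose factors are pointed and satisfy $\ell(K_i)\leq3$. For each unit vector $u\notin\Delta$, let $p(u)$ be the point of $D_2$ that it exposes. Choose $z(u)\in K\cap L$ with $\pi z(u)=(p(u),1)$.

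Label $u$ by the set $J=\{i:z_i(u)\neq0\}$ and by an integer $M$ such that $1/M\leq\|z_i(u)\|\leq M$ for all $i\in J$. There are countably many labels, and $\Delta$ is countable. By Baire's theorem, the vectors with some fixed label $(J,M)$ are dense in an open arc $U$.

Apply Lemma~\ref{lem:drop} on $U$, and let $[p,q]$ be the edge exposed by $u_0$. Let $v$ be the unit vector in the direction $p-q$. For $u=u_0\cos\theta+v\sin\theta\notin\Delta$ with $\theta>0$ small, the inequalities
\[ \ip{u}{p(u)-p}\geq0\quad\text{and}\quad\ip{u_0}{p(u)-p}\leq0 \]
give $\ip{v}{p(u)-p}\geq0$. Every limit point of $p(u)$ as $\theta\downarrow0$ lies on the edge, so $p(u)\to p$. In the same way $p(u)\to q$ as $\theta\uparrow0$.

Take these limits through vectors labeled $(J,M)$, and pass to convergent subsequences of $z(u)$. We obtain $z,z'\in K\cap L$ with $\pi z=(p,1)$ and $\pi z'=(q,1)$, both of which are nonzero in exactly the factors indexed by $J$.

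By (ii), $z,z'\in K'$. By (i), each $K_i'$ is $\{0\}$, a ray, or the whole space $E_i$. In a ray, $z_i$ and $z_i'$ are both zero or are positive multiples of each other. Hence $z-\epsilon z'\in K'\cap L$ for small $\epsilon>0$, and so $(p,1)-\epsilon(q,1)\in C'$. But by~\eqref{eq:facet}, $C'$ is generated by the independent vectors $(p,1)$ and $(q,1)$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:fail}(b)}
We construct semialgebraic cones $P_r\subseteq Q_r$ such that every cone between them has chain degree at least $r+1$. Theorem~\ref{thm:interp} then supplies a laminar one.

\paragraph{The cones.}
For $r\geq1$, let $V_r$ be the space of polynomials on $\RR^r$ of the form
\[ g(x)=c(g)\|x\|^{2r+2}+\text{terms of lower degree},\qquad c(g)\in\RR. \]
Let $V_0=\RR$, with $c(g)=g$. Let $Q_r$ be the cone of nonnegative members of $V_r$, which is closed and pointed.

For $g\in V_{r-1}$, let $g^h(x)=x_r^{2r}g(x_1/x_r,\ldots,x_{r-1}/x_r)$ be its homogenization of degree $2r$. For $t\in\RR^r$ define a linear map $T_t:V_{r-1}\to V_r$ by
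\[ (T_tg)(x)=g^h(x-t)+c(g)\|x-t\|^{2r+2}. \]
It preserves $c$, maps $Q_{r-1}$ into $Q_r$, and satisfies $(T_tg)(t)=0$.

Let $\Omega_r=[0,1]^r\times[0,1]^{r-1}\times\cdots\times[0,1]$. We regard $\omega=(t_r,\ldots,t_1)\in\Omega_r$ as a word with $r$ letters, so that $\Omega_0$ consists of the empty word. Put
\[ f_\omega=T_{t_r}\cdots T_{t_1}1,\qquad P_r=\cone\{f_\omega:\omega\in\Omega_r\}\subseteq Q_r. \]
The generators form a compact semialgebraic set on which $c=1$. So $P_r$ is closed and semialgebraic.

\begin{lemma}\label{lem:hard}
If $C\subseteq V_r$ is a convex cone that contains $P_r$ and consists of polynomials nonnegative on $(0,1)^r$, then $\kappa(C)\geq r+1$.
\end{lemma}
\begin{proof}
The cone $C$ is not a subspace, so $\kappa(C)\geq1$. This settles $r=0$. Let $r\geq1$ and suppose that $\kappa(C)$ is finite. Apply Lemma~\ref{lem:drop} to an optimal reduced lift, with $U=\Delta=(0,1)^r$ and with $y(u)$ the evaluation at $u$. Write $t=u_0$ and $C''=T_t^{-1}(C')$.

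We have $P_{r-1}\subseteq C''$, since the members of $T_t(P_{r-1})$ lie in $P_r$ and vanish at $t$. If $g\in C''$, then $T_tg\geq0$ near $t$, and so
\[ g^h(v)=\lim_{s\downarrow0}s^{-2r}(T_tg)(t+sv)\geq0\quad\text{for all }v\in\RR^r. \]
Thus $g\geq0$. By induction, $r\leq\kappa(C'')\leq\kappa(C')\leq\kappa(C)-1$.
\end{proof}

A \emph{cylinder} is the set of all words in $\Omega_r$ with a given prefix. Any two cylinders are nested or disjoint.

\begin{lemma}\label{lem:cyl}
For every face $F$ of $Q_r$, the set $S(F)=\{\omega:f_\omega\in F\}$ is empty or a cylinder.
\end{lemma}
\begin{proof}
We first show that if $\omega''$ begins with the longest common prefix of $\omega$ and $\omega'$, then
\begin{equation}\label{eq:dom}
f_\omega+f_{\omega'}-\epsilon f_{\omega''}\in Q_r\quad\text{for some }\epsilon>0.
\end{equation}
This is clear for $r=0$. If $\omega$ and $\omega'$ have the same first letter $t$, then so does $\omega''$, and we apply $T_t$ to the statement for $r-1$. If their first letters $t$ and $t'$ differ, then
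\[ f_\omega(x)+f_{\omega'}(x)\geq\|x-t\|^{2r+2}+\|x-t'\|^{2r+2}\geq\eta\,(1+\|x\|^{2r+2}) \]
for some $\eta>0$. The right side dominates a small multiple of any member of $V_r$.

Now fix $\omega\in S(F)$, and choose $\omega'\in S(F)$ whose common prefix with $\omega$ is shortest. All of $S(F)$ lies in the cylinder of this prefix. By~\eqref{eq:dom} and the face property, that cylinder lies in $S(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(b)]
Put $r=k-1$, and let $C$ be the semialgebraic cone given by Theorem~\ref{thm:interp} for $P_r\subseteq Q_r$. Lemma~\ref{lem:hard} gives $\kappa(C)\geq k$.

For each face $F$ of $Q_r$, the cone $P_r\cap F$ is generated by the $f_\omega$ with $\omega\in S(F)$. A chain of cylinders, each containing more than one word, has at most $r$ members. Thus $\lambda(P_r,Q_r)\leq r$, and $\kappa(C)\leq\ell(C)-1\leq k$.

To see that $C$ is laminar, consider two faces sharing a point $x\neq0$. If one is a ray, it is contained in the other. Otherwise they are $C\cap F$ and $C\cap F'$ with $F$ and $F'$ active. By Theorem~\ref{thm:interp}(i), the face $F_{Q_r}(x)\subseteq F\cap F'$ contains a nonzero point of $P_r$. So the cylinders $S(F)$ and $S(F')$ meet, and we may assume that $S(F)\subseteq S(F')$. Then $P_r\cap F\subseteq F'$. Since $P_r$ meets $\relint(F)$, we conclude that $F\subseteq F'$.
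\end{proof}

\section{Discussion}\label{sec:disc}
Neighborliness can give the exact chain degree of a cone with no semidefinite lift, as it does for $\CP_n$. It can also give the bound $2$ when the true value is the dimension. What it misses in Theorem~\ref{thm:fail} is the way nearby supporting hyperplanes determine a face. Corollary~\ref{cor:sum} is a complete criterion for sums, but we do not have one for general lifts.

The summands in Theorem~\ref{thm:cp} are semialgebraic, but we make no claim that they are computationally tractable. The theorem shows instead that chain degree cannot distinguish $\CP_n$ from $\cS_+^n$.

Since $\kappa$ is not invariant under duality, our results do not determine the chain degree of the copositive cone, or of cones of nonnegative polynomials. Proposition~\ref{prop:moment} also leaves a factor of two. That gap would close if every semialgebraic proper cone of dimension $N$ satisfied $\kappa\leq(N+1)/2$. This inequality holds for cones over convex hulls of compact semialgebraic curves, by a theorem of Scheiderer~\cite{Sch24}. Theorem~\ref{thm:fail}(a) shows that it fails for general convex cones.

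\end{document}
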